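# How Large Can the First Stage Be? A Sharp Bound for Two-Stage Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the largest first stage that permits estimation at the parametric rate in a Poisson regression on a latent probability. The probability varies freely within a compact interval over $k$ cells of equal size, its dispersion is bounded away from zero, and its coefficient is nonzero. Each cell contains $T$ binary first-stage observations and $S\ge T$ counts. The coefficients can be estimated uniformly at rate $\sqrt{kT}$ if $ST^2\log\log T/\log T$ exceeds a large multiple of $\log k$, where the logarithms are read as constants for small $T$. No estimator attains this rate if the same quantity is below a small multiple of $\log k$. When both samples have order $n$, the largest admissible $k$ has order $n\{\log\log\log n/(\log n\,\log\log n)\}^{1/3}$. Up to that order, an explicit correction of the second-stage score gives a centered normal limit with the usual two-stage variance.

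**Keywords:** Two-Stage Estimators, Incidental Parameters, Minimax Lower Bounds, Hermite–Padé Approximation

**JEL Classification:** C13, C14, C25, C55.

## 1 Introduction

Many estimators replace an unobserved regressor by a first-stage (FS) prediction before fitting a second-stage (SS) model. With $k$ FS parameters and $n$ observations, the prediction error typically leaves a bias of order $k/n$. Houndetoungan and Maoude (2024), henceforth HM, estimate this bias by simulating the FS. Their debiased estimator has a centered limit and the same asymptotic variance as the plug-in estimator. One of their test cases, DGP C, is a Poisson regression on a latent probability that is learned from binary indicators in a subsample.

Their theory covers a bias that is at most of the order of the standard error, which corresponds to $k=O(\sqrt n)$. This leaves three questions:

1. How large can $k$ be before every estimator loses the parametric rate?
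2. Can a centered normal limit with the usual variance be kept up to that point?
3. To what extent can SS observations substitute for FS observations?

We answer these questions for the Poisson model with a saturated FS. There are $k$ cells, each with its own unknown probability, $T$ binary observations and $S\ge T$ counts. The probabilities lie in a compact interval and have nondegenerate dispersion, and the slope is nonzero. Define
$$\phi(T)=T^2\,\frac{\log\log(T+15)}{\log(T+15)} .$$
We show that the boundary for estimation at the parametric rate is
$$S\,\phi(T)\asymp\log k. \tag{1}$$
When $S\phi(T)$ is below a small multiple of $\log k$, every estimator misses that rate in the worst case by a factor of at least $\exp\{c(\log k)^{1/3}\}$. When it is above a large multiple, an explicit estimator attains the rate. If also $T\to\infty$, this estimator is asymptotically normal with mean zero and the usual variance.

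With $S=T$, the required cell size is thus $(\log k)^{1/3+o(1)}$. Such cells are so small that the FS estimator is not uniformly consistent. With $S>T$, (1) shows that, up to logarithms, a reduction of the FS sample by some factor is offset by an increase of the SS sample by the square of that factor.

Both bounds rest on one observation. The mean of any function of a cell's data is a polynomial of degree at most $T$ in the latent probability and an entire function of the Poisson mean. The model places these two arguments on an exponential curve. We measure how nearly such a function can vanish on that curve while remaining informative about the coefficients.

This paper contributes to the literature on large first stages and incidental parameters. Cattaneo, Jansson and Ma (2019) treat $k=O(\sqrt n)$, and Hahn and Newey (2004) remove the leading bias in panels. Higher-order jackknives (Dhaene and Jochmans, 2015) and higher-order orthogonal scores (Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2026) remove a fixed number of bias terms. Their guarantees require the cell size to grow as a power of $k$. Dhaene and Weidner (2023) iterate the correction to obtain approximate versions of the moment conditions of Bonhomme (2012). Beyhum, Dhaene, Pakel and Weidner (2026) give an infinite-order correction for average effects. These methods cover many more models than ours. However, even a bias bound of order $e^{-cT}$ calls for $T\gtrsim\log k$.

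Our construction is also related to functional estimation by polynomial approximation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Applied to the exponential link, that idea reaches $T\asymp\log k/\log\log k$, as Section 3 explains. We go further by using the contour integrals of Hermite (1893) and Mahler (1932). What we add is a choice of exponents that controls the variance, together with a way to turn the resulting polynomials into a score.

On the negative side, Chamberlain (2010) shows that information can vanish in binary panels of fixed length. Our lower bound concerns growing cells. It uses a duality between moment functions and least favorable mixtures, as in Polyanskiy and Wu (2019). Its analytic part is closest to Coman and Poletsky (2003, 2007), who bound a polynomial in two variables by its values on the graph of an entire function. The idea of exploiting the many preimages of one value appears in that work. We know of no earlier determination of the boundary (1).

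**Plan of the Paper.** Section 2 states the model, and Section 3 explains the argument informally. Section 4 contains the results, and Section 5 concludes. All proofs are in Appendix A.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_2$ is the root mean square of a random vector. The imaginary unit is $\mathrm i$. The letters $c$ and $C$ denote positive constants that may change between occurrences and never depend on $k$, $S$ or $T$. Limits are taken as $k\to\infty$, and $S$ and $T$ may depend on $k$.

## 2 Framework

In DGP C of HM, a count has Poisson mean $\lambda_\theta(p)=\exp(\theta_1+\theta_2p)$, where $p$ is an unknown function of a covariate. A Bernoulli($p$) indicator is observed in a subsample. HM fit $p$ by splines. We let the covariate take $k$ values and fit one parameter for each value. The cell totals of the indicators and the counts are then sufficient statistics.

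**Assumption 2.1 (Sampling).** The integers $T$ and $S$ satisfy $1\le T\le S$. The variables
$$D_j\sim\text{Binomial}(T,p_j),\qquad Y_j\sim\text{Poisson}\big(S\lambda_\theta(p_j)\big),\qquad j=1,\dots,k,$$
are mutually independent.

**Assumption 2.2 (Parameter Space).**

(i) $\theta\in\Theta$, where $\Theta\subset\mathbb R^2$ is compact and convex, has nonempty interior, and contains no point with $\theta_2=0$.

(ii) $\mathbf p=(p_1,\dots,p_k)\in\mathcal P_k$, the set of vectors in $I^k$ with empirical variance at least $v_0$. Here $I\subset(0,1)$ is a compact interval of length $|I|$, and $0<v_0<|I|^2/24$.

The sample sizes are $n=kS$ and $n^*=kT$. The parametric rate is $\sqrt{n^*}$, because adding $t$ to every $p_j$ and subtracting $\theta_2t$ from $\theta_1$ leaves the law of the counts unchanged. We call an estimator *uniformly $\sqrt{n^*}$-consistent* if its error is $O_p(1/\sqrt{n^*})$ along every sequence in $\Theta\times\mathcal P_k$.

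The FS estimator is $\hat p_j=D_j/T$. The plug-in estimator sets to zero the average of the Poisson scores
$$\psi^0_j(\theta)=(1,\hat p_j)'\{Y_j/S-\lambda_\theta(\hat p_j)\}. \tag{2}$$
By strong convexity of $\lambda_\theta$, the first coordinate of (2) has mean at most $-c/T$ at the true parameter. Assumption 4.1 of HM bounds the moments of $\sqrt n$ times the average score. In this design it therefore forces $\sqrt n=O(T)$, and hence $k=O(\sqrt n)$.

## 3 Overview of the Approach

This section is informal. Let $\mathcal U$ be the linear map that replaces $p^r$ by $\binom Dr/\binom Tr$ for $0\le r\le T$. It produces an unbiased estimator of any polynomial in $p$ of degree at most $T$.

If the SS mean were linear in $p$, applying $\mathcal U$ to $(1,p)'$ times the residual would give an exact moment condition with $T=2$. For the exponential mean, we can first replace $\lambda_\theta$ by its Taylor polynomial of degree $T-1$. The bias is then at most $C^T/T!$, which is negligible once $T\log T\ge C\log k$. This correction uses the counts only linearly, and nonlinear functions of the counts do better.

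**Example 3.1 (One binary observation).** Let $T=1$, $\eta=\theta_1+\theta_2p$ and $\hat\eta=\theta_1+\theta_2D$. The function $Y/S-1-\hat\eta$ has mean $\eta^2/2+O(\eta^3)$. In contrast,
$$(\hat\eta-3)\frac{Y(Y-1)}{S^2}+4\hat\eta\,\frac YS+\hat\eta+3$$
has mean $(\eta-3)e^{2\eta}+4\eta e^\eta+\eta+3=\eta^5/30+O(\eta^6)$.

More generally, any relation $\sum_sP_s(\eta)e^{s\eta}\approx0$ with polynomial coefficients suggests an approximate moment condition. Each additional exponent raises the order of vanishing by about $T$, but large exponents inflate the variance. We use one block of order $S$ equally spaced exponents, followed by order $T/\log T$ smaller blocks placed at quadratically growing distances. The order of vanishing is then proportional to $ST^2/\log T$, and the variance is unchanged to first order.

The limit to this process comes from periodicity. If $G(\eta,\lambda)$ has degree $T$ in $\eta$ and $G(\eta,e^\eta)\equiv0$, then $G(\cdot,\lambda)$ vanishes at every logarithm of $\lambda$, so $G\equiv0$. The lower bound is a quantitative form of this argument.

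## 4 The Largest Admissible First Stage

### 4.1 Lower Bound

Fix an interior point $\theta_0$ of $\Theta$. Constants in this subsection may depend on it. Let $\nu_0$ be the uniform law on $I$, and let $\mathbb P_0$ be the law of $(D,Y)$ when $\theta=\theta_0$ and $p\sim\nu_0$. For $\psi\in L^2(\mathbb P_0)$ and complex $p$ and $\lambda$, put
$$\mu_\psi(p,\lambda)=\sum_{d=0}^T\sum_{y\ge0}\psi(d,y)\binom Td p^d(1-p)^{T-d}\,\frac{e^{-S\lambda}(S\lambda)^y}{y!}.$$
The first result says that a function with very small bias is insensitive to the Poisson mean.

**Proposition 4.1 (Bias and Sensitivity).** *Let Assumptions 2.1 and 2.2 hold. If $\mathbb E_0\psi^2\le1$ and $\int|\mu_\psi(p,\lambda_{\theta_0}(p))|\,d\nu_0(p)\le e^{-B}$ for some $B\ge0$, then*
$$\sup_{p\in I}\big|\partial_\lambda\mu_\psi(p,\lambda_{\theta_0}(p))\big|\le\exp\{CS-cB/\phi(T)\}.$$

In particular, if the left side is at least one, the average absolute bias is at least $e^{-CS\phi(T)}$. The next theorem extends this obstruction from moment functions to all estimators.

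**Theorem 4.1 (Lower Bound).** *Let Assumptions 2.1 and 2.2 hold, and let $\mathbf e$ be a unit vector. There are $c$, $C$ and $k_0$ such that, for $k\ge k_0$ and every possibly randomized estimator $\tilde\theta$,*
$$\sup_{\substack{\theta\in\Theta,\ \|\theta-\theta_0\|\le k^{-1/4}\\ \mathbf p\in\mathcal P_k}}\mathbb P_{\theta,\mathbf p}\big(|\mathbf e'(\tilde\theta-\theta)|\ge\delta\big)\ge\frac13,\qquad \delta=\frac1{\sqrt k}\exp\Big\{\frac{c\log k}{\phi(T)}-CS\Big\}.$$
*Moreover, there is $c_*>0$ such that $S\phi(T)\le c_*\log k$ implies $\sqrt{n^*}\,\delta\ge\exp\{\frac c2(\log k)^{1/3}\}$. Under that condition, no estimator is uniformly $\sqrt{n^*}$-consistent.*

The bound covers simulation, resampling and joint estimation of both stages. It also holds in every larger model that contains this one.

### 4.2 Attaining the Bound

The construction uses an integer $\Delta\ge4$ and a number $\gamma>0$, both absolute, and a constant $T_0$ that depends on $(\Theta,I,v_0)$. They are fixed in Appendix A. We first treat $T\ge T_0$.

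#### 4.2.1 The Approximating Polynomials

Let $\tilde\Theta$ be the set of points of $\mathbb C^2$ within distance one of $\Theta$. Put
$$\bar u=1+\max_{\theta\in\tilde\Theta,\ p\in\mathbb C,\ |p|\le2}|\theta_1+\theta_2p|,$$
$$M=\lfloor Se^{-\bar u}/\Delta\rfloor,\qquad b=\lfloor M/100\rfloor,\qquad J=\lfloor\gamma T/\log T\rfloor,\qquad q=\lfloor T/2\rfloor .$$
The set of nodes is $\mathcal N=\mathcal N_1\cup\mathcal N_2$, where
$$\mathcal N_1=\{1,\dots,M\},\qquad \mathcal N_2=\{Mm^2+l:\ 2\le m\le J,\ 1\le l\le b\}.$$
Let $F(x)=\prod_{a\in\mathcal N}(x-a)$, and let $a_0$ minimize $|F'(a)|$ over $\mathcal N_1$. Define $L=\Delta a_0$, $\mathcal S=\{\Delta(a-a_0):a\in\mathcal N\}$, and
$$H(z)=zF(a_0+z/\Delta),\qquad R(z)=\frac1{z-1}\Big(\frac{H(1)}{H(z)}\Big)^q .$$
For $s\in\mathcal S\cup\{1\}$, let
$$P_s(v)=\operatorname*{Res}_{z=s}\,e^{(z-s)v}R(z),\qquad \kappa_s=\frac{\Gamma(L+s)}{\Gamma(L)L^s}.$$
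Every pole of $R$ has order at most $2q$, so $P_s$ is a real polynomial of degree at most $T-1$. Also $P_1=1$ and $\kappa_0=\kappa_1=1$.

#### 4.2.2 The Corrected Score

Represent $Y$ as the number of arrivals in $(0,S]$ of a homogeneous Poisson process with arrival times $\tau_1<\tau_2<\cdots$. Put $u_r=\log(\tau_r/L)$ and
$$g(p,Y;\theta)=\sum_{s\in\mathcal S\cup\{1\}}\kappa_s\,\mathbb E\Big[e^{-u_{L+s}}P_s(\theta_1+\theta_2p+u_{L+s})\,\mathbf 1\{|u_{L+s}|\le\bar u\}\ \Big|\ Y\Big]. \tag{3}$$
This is a known function of its arguments. Indeed, $Le^{\bar u}\le S$, so the indicator is zero when $L+s>Y$. For $r\le Y$, the conditional law of $\tau_r/S$ is Beta$(r,Y-r+1)$. The corrected score of cell $j$ is
$$\psi_j(\theta)=\mathcal U\big[(1,p)'g(p,Y_j;\theta)\big],$$
with $\mathcal U$ evaluated at $D=D_j$.

**Proposition 4.2 (Corrected Score).** *Let Assumptions 2.1 and 2.2 hold with $T\ge T_0$. For every true value $(\theta,\mathbf p)$ and every $j$,*
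$$\|\mathbb E\psi_j(\theta)\|\le Ce^{-cS\phi(T)},\qquad \Big\|\sup_{\vartheta\in\tilde\Theta}\|\psi_j(\vartheta)-\psi^0_j(\vartheta)\|\Big\|_2\le\frac CT .$$

Thus a change of order $1/T$ in the Poisson score lowers its bias to the level allowed by Proposition 4.1, up to the constant in the exponent.

Let $\bar\psi=k^{-1}\sum_j\psi_j$. For $T\ge T_0$, the estimator $\theta^*$ is any measurable minimizer of $\|\bar\psi\|$ over $\Theta^+$, the set of real points within distance $1/2$ of $\Theta$.

For $T<T_0$, a simpler estimator suffices. Split $Y_j$ into $Y_{j1}+Y_{j2}$ by assigning each arrival with a fair coin. Put $\hat\eta_{jl}=\sum_{r=1}^{Y_{jl}}1/r-\gamma_{\rm E}-\log(S/2)$, where $\gamma_{\rm E}$ is Euler's constant. Then $\theta^*$ is the solution of
$$\sum_j(1,\hat\eta_{j1})'(\hat\eta_{j2}-\theta_1-\theta_2\hat p_j)=0, \tag{4}$$
and is set to zero if this system is singular.

Write $x_j=(1,p_j)'$ and $\lambda_j=\lambda_\theta(p_j)$. Define $\Sigma_n=A_n^{-1}\Xi_nA_n^{-1}$, where
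$$A_n=\frac1k\sum_j\lambda_jx_jx_j',\qquad \Xi_n=\frac1k\sum_j\Big\{\frac TS\lambda_j+\theta_2^2\lambda_j^2p_j(1-p_j)\Big\}x_jx_j' .$$

**Theorem 4.2 (Debiased Estimator).** *Let Assumptions 2.1 and 2.2 hold. There is a constant $C_*$ such that the following statements hold whenever $k\to\infty$ and $S\phi(T)\ge C_*\log k$.*

*(i) $\theta^*$ is uniformly $\sqrt{n^*}$-consistent.*

*(ii) If also $T\to\infty$, then along every sequence in $\Theta\times\mathcal P_k$,*
$$\sqrt{n^*}\,\Sigma_n^{-1/2}(\theta^*-\theta)\ \xrightarrow{d}\ N(0,\mathbf I_2).$$
*The same holds when $\Sigma_n$ is evaluated at $(\theta^*,\hat{\mathbf p})$.*

The two terms of $\Xi_n$ are the SS variance and the first-order contribution of the FS. Hence $\Sigma_n$ is the variance formula in Theorem 4.3 of HM, specialized to this design and rescaled by $n^*/n$.

**Corollary 4.1 (Largest First Stage).** *Let Assumptions 2.1 and 2.2 hold, with $k\to\infty$ and $n^*\ge\rho n$ for a fixed $\rho>0$. Put*
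$$\bar k_n=n\Big(\frac{\log\log\log n}{\log n\,\log\log n}\Big)^{1/3}.$$
*There are constants $0<c<C$ with the following properties. If $k\le c\bar k_n$, the conclusions of Theorem 4.2(i) and (ii) hold. If $k\ge C\bar k_n$, no estimator of either coefficient is uniformly $\sqrt n$-consistent.*

For $k\asymp\bar k_n$ we have $T=o(\log k)$, so some cell has $\hat p_j=0$ with probability tending to one. Uniform consistency of the FS, which is Assumption 2.1 of HM, is therefore not necessary for valid inference in this model.

## 5 Conclusion

In the latent-probability Poisson model with a balanced, saturated FS and comparable sample sizes, debiased inference extends from $k=O(\sqrt n)$ to $k$ of order $\bar k_n$ with no increase in asymptotic variance. No method retains the parametric rate uniformly beyond that order. For unequal samples, the boundary is (1).

The result fixes the order of the boundary but not its constant. The constants in our construction are large, so the estimator establishes attainability and is not a recommendation for small samples. The lower bound uses the freedom of the cell probabilities, and it need not hold under smoothness restrictions across cells.

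## A Appendix – Proofs

Besides Cauchy's estimates and Hadamard's three-circles theorem, we use two standard facts (Ransford, 1995, Theorems 3.6.9 and 4.3.7).

* *Maximum principle.* Let $u$ be subharmonic and bounded above on a plane domain whose complement has interior points. If $\limsup u\le K$ at every finite boundary point, then $u\le K$.
* *Two-constants theorem.* Let $f$ be holomorphic with $|f|\le K$ on a disc, and let $|f|\le\varepsilon K$ on a nondegenerate segment inside it, where $\varepsilon\le1$. Then $|f|\le\varepsilon^cK$ on any given compact subset of the disc, with $c>0$ depending only on the three sets.

### A.1 Proof of Proposition 4.1

**Step 1: growth.** Since $\mathbb E_0\psi^2\le1$, there is $p_0\in I$ at which the conditional second moment of $\psi$ is at most one. With $\lambda_0=\lambda_{\theta_0}(p_0)$, the Cauchy–Schwarz inequality gives
$$|\mu_\psi(p,\lambda)|^2\le\Big(\frac{|p|^2}{p_0}+\frac{|1-p|^2}{1-p_0}\Big)^T\exp\Big(\frac{S|\lambda-\lambda_0|^2}{\lambda_0}\Big).$$
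Applied to tails, the same inequality shows that the series converges locally uniformly. Let $G(\eta,\lambda)=\mu_\psi((\eta-\theta_{0,1})/\theta_{0,2},\lambda)$. This function is entire and has degree at most $T$ in $\eta$. As $T\le S$,
$$\log|G(\eta,\lambda)|\le CS(1+|\lambda|^2)+T\log(1+|\eta|). \tag{5}$$
Put $f(\eta)=G(\eta,e^\eta)$ and $E=\theta_{0,1}+\theta_{0,2}I$. Fix $r_0\ge2$ with $E\subset[-r_0,r_0]$.

**Step 2: the unit disc.** The primitive of $f$ that vanishes at an endpoint of $E$ is bounded by $Ce^{-B}$ on $E$. By (5), it is bounded by $e^{CS}$ on $|\eta|\le2r_0$. Apply the two-constants theorem on $|\eta|\le2$ and then Cauchy's estimate. For some $c_1>0$,
$$\log|f(\eta)|\le CS-c_1B\qquad(|\eta|\le1). \tag{6}$$

**Step 3: a half-plane.** Let $h=\frac12\log(T+15)$, so that $1<h\le2T$. On $\Pi=\{\operatorname{Re}\eta<h,\ |\eta|>1\}$, consider the subharmonic function
$$u(\eta)=\log|f(\eta)|-T\log|\eta-2h|+\frac{c_1B}{\log(2h+1)}\log\Big|\frac{\eta-2h}{\eta}\Big| .$$
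On the closure of $\Pi$, we have $|e^\eta|^2\le T+15$ and $|\eta-2h|\ge|\eta|\ge1$. By (5), the first two terms sum to at most $CST$. The last term lies in $[0,c_1B]$ and vanishes on the line $\operatorname{Re}\eta=h$. Using (6) on the unit circle, we get $u\le CST$ on the boundary of $\Pi$, and hence throughout $\Pi$.

Now take $\eta=-2T+\mathrm iy$ with $|y|\le4\pi T$. Then $|\eta|^2\le162T^2$ and
$$\Big|\frac{\eta-2h}{\eta}\Big|^2=1+\frac{8hT+4h^2}{|\eta|^2}\ge1+\frac{h}{21T}.$$
The logarithm of this ratio is at least $ch/T$. Moreover, $T\log|\eta-2h|\le CST$ and $h/\{T\log(2h+1)\}\ge cT/\phi(T)$. Therefore
$$\log|f(\eta)|\le CST-cBT/\phi(T). \tag{7}$$

**Step 4: periodicity.** Let $\lambda=e^{-2T+\mathrm i\alpha}$ with $0\le\alpha<2\pi$. The points $\eta_l=-2T+\mathrm i(\alpha+2\pi l)$, $0\le l\le T$, satisfy (7), and $G(\eta_l,\lambda)=f(\eta_l)$. Their Lagrange basis polynomials are bounded by $(CT)^T$ on $E$. Since $G(\cdot,\lambda)$ has degree at most $T$,
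$$\log|G(\eta,\lambda)|\le CST-cBT/\phi(T)\qquad(\eta\in E,\ |\lambda|=e^{-2T}).$$

**Step 5: three circles.** Fix $\eta\in E$. By (5), $\log|G(\eta,\lambda)|\le CS$ on $|\lambda|=e^{r_0+2}$. Apply the three-circles theorem at radius $e^{r_0+1}$. The inner circle of radius $e^{-2T}$ receives weight $1/(2T+r_0+2)$, which lies between $c/T$ and $1/T$. Hence $\log|G(\eta,\lambda)|\le CS-cB/\phi(T)$ on $|\lambda|=e^{r_0+1}$. Cauchy's estimate at $\lambda=e^\eta\le e^{r_0}$ gives the result. ∎

### A.2 Proof of Theorem 4.1

Norms and inner products without further indication are those of $L^2(\mathbb P_0)$. Let $\mathbb P_t$ be the probability mass function of $(D,Y)$ when $\theta=\theta_0+t\mathbf e$ and $p\sim\nu_0$. It extends analytically to complex $t$. For $|t|\le1$, the Cauchy–Schwarz inequality gives
$$\|\mathbb P_t/\mathbb P_0\|^2\le\int\exp\Big(\frac{S|\lambda_{\theta_0+t\mathbf e}(p)-\lambda_{\theta_0}(p)|^2}{\lambda_{\theta_0}(p)}\Big)d\nu_0(p)\le e^{CS}.$$
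By Cauchy's formula, every Taylor coefficient of $\mathbb P_t/\mathbb P_0$ has norm at most $e^{CS}$. Let $\dot\ell$ be the linear coefficient. For a large constant $C_2$,
$$\|\dot\ell\|\le e^{C_2S},\qquad\|\mathbb P_t/\mathbb P_0-1-t\dot\ell\|\le e^{C_2S}t^2\quad(0\le t\le1/2). \tag{8}$$

Define $\mathcal K\zeta=\mathbb E_0[\zeta(p)\mid D,Y]$. Its adjoint is $\mathcal K^*\psi(p)=\mu_\psi(p,\lambda_{\theta_0}(p))$, and
$$\langle\psi,\dot\ell\rangle=\int\partial_\lambda\mu_\psi(p,\lambda_{\theta_0}(p))\,\lambda_{\theta_0}(p)\,(1,p)\mathbf e\ d\nu_0(p).$$
Set $B=\frac18\log k$ and $\beta=c_2B/\phi(T)$, with $c_2$ small enough that $\beta\le B$. Decrease $c_2$ and increase $C_2$ if necessary. Proposition 4.1 then gives $\langle\psi,\dot\ell\rangle\le e^{C_2S-\beta}$ whenever $\|\psi\|\le1$ and $\|\mathcal K^*\psi\|_{L^1(\nu_0)}\le e^{-B}$.

The set $\{\mathcal K\zeta:\|\zeta\|_\infty\le e^{C_2S+B}\}$ is convex and weakly compact. By the separation theorem, its distance from $\dot\ell$ equals
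$$\sup_{\|\psi\|\le1}\Big\{\langle\psi,\dot\ell\rangle-e^{C_2S+B}\|\mathcal K^*\psi\|_{L^1(\nu_0)}\Big\}.$$
By (8), the expression in braces is negative when $\|\mathcal K^*\psi\|_{L^1(\nu_0)}>e^{-B}$. The distance is therefore at most $e^{C_2S-\beta}$. Take a minimizing $\zeta$ and subtract its mean. This does not increase the distance, because $\dot\ell$ has mean zero. We obtain
$$\int\zeta\,d\nu_0=0,\qquad\|\zeta\|_\infty\le2e^{C_2S+B},\qquad\|\dot\ell-\mathcal K\zeta\|\le e^{C_2S-\beta}.$$

Choose $t=\frac18k^{-1/2}e^{\beta-C_2S}$. Then $t\le k^{-1/4}$ and $\|t\zeta\|_\infty\le1/2$, so $\nu_1=(1+t\zeta)\nu_0$ is a probability measure. Let $\mathbb Q$ be the law of $(D,Y)$ when $\theta=\theta_0$ and $p\sim\nu_1$. Then $\mathbb Q/\mathbb P_0=1+t\mathcal K\zeta\ge1/2$. By (8),
$$\|(\mathbb P_t-\mathbb Q)/\mathbb P_0\|\le te^{C_2S-\beta}+t^2e^{C_2S}\le\tfrac18k^{-1/2}+\tfrac1{64}k^{-3/4}\le\tfrac17k^{-1/2}.$$
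Thus $\chi^2(\mathbb P_t,\mathbb Q)\le2/(49k)$. The total variation distance between the $k$-fold products is at most $\frac12(e^{2/49}-1)^{1/2}<1/8$. The two values of $\mathbf e'\theta$ differ by $t$. Under one of the two products, any estimator therefore errs by at least $t/2$ with probability at least $7/16$.

Both $\nu_0$ and $\nu_1$ dominate $\nu_0/2$, so both have variance at least $|I|^2/24>v_0$. By Hoeffding's inequality, an i.i.d. sample from either law belongs to $\mathcal P_k$ with probability tending to one, uniformly in $S$ and $T$. For large $k$, some fixed $\mathbf p\in\mathcal P_k$ thus has error probability at least $1/3$, and $\theta_0+t\mathbf e\in\Theta$. Finally, $t/2\ge\delta$ with $c=c_2/8$ and $C=C_2+3$.

For the last statement, let $c_*=\min\{1,c/(2C)\}$. The condition $S\phi(T)\le c_*\log k$ gives $CS\le\frac c2\log k/\phi(T)$. As $\phi(T)\le T^2$, it also gives
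$$\frac{\log k}{\phi(T)}\ge\max\Big\{T,\frac{\log k}{T^2}\Big\}\ge(\log k)^{1/3}.$$
The claim follows because $n^*\ge k$. ∎

### A.3 Proof of Proposition 4.2

We begin with two lemmas. Take $T_0$ large enough that $M\ge100$, $M\ge cS$ and $2\le J\le M$. Define $w(a)=(a-a_0)^2/M$ on $\mathcal N_1$ and $w(a)=a/J$ on $\mathcal N_2$.

**Lemma A.1 (Nodes).** *We have $M/2\le a_0\le3M/5$. With absolute constants,*
$$|F(x)|\ge c|F'(a_0)|e^{cw(a)}\qquad(a\in\mathcal N,\ |x-a|=1/2),$$
$$|F(x)|\le C|F'(a_0)|\,|x-a_0|\qquad(|x-a_0|\le1/2).$$

*Proof.* Write $V(a)=\log|F'(a)|$.

**Step 1: the first block.** For $a\in\mathcal N_1$,
$$V(a)=\log\{(a-1)!\,(M-a)!\}+W(a),\qquad W(x)=\sum_{a'\in\mathcal N_2}\log(a'-x).$$
Since $\sum_{m\ge2}(m^2-1)^{-1}<1$, we have $-1/100\le W'\le0$ and $|W''|\le1/(100M)$ on $[1,M]$. The difference $V(a+1)-V(a)$ thus lies between $\log\frac a{M-a}-\frac1{100}$ and $\log\frac a{M-a}$. It is negative for $a<M/2$ and positive for $a\ge0.55M$, which locates $a_0$.

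The second differences of $V$ are at least $4/(M+1)-1/(100M)\ge1/M$. As $a_0$ is a minimizer,
$$V(a)-V(a_0)\ge w(a)/4-1\qquad(a\in\mathcal N_1). \tag{9}$$

**Step 2: the other blocks.** Let $a=Mm^2+l\in\mathcal N_2$. We split $|F'(a)/F'(a_0)|$ into three factors. Every node $a'$ in block $m'$ satisfies $0<a'-a_0\le Mm'^2$, because $b\le a_0$.

The nodes of $\mathcal N_1$ contribute at least $(Mm)^M/M^M=m^M$.

For block $m$, use $(l-1)!\,(b-l)!\ge b!/4^b\ge(b/4e)^b$ and $b\ge M/200$. This block contributes at least $(2200m^2)^{-b}$.

For a node $a'$ in another block $m'$, we have $|a-a'|\ge M(|m^2-m'^2|-1/100)$. Since $\sum_{m'\ne m}|m^2-m'^2|^{-1}<4$, these blocks together contribute at least the $b$th power of
$$\frac12\prod_{\substack{2\le m'\le J\\ m'\ne m}}\frac{|m^2-m'^2|}{m'^2}=\frac{(J-m)!\,(J+m)!}{4(m^2-1)\,J!^2}\ge\frac{(1+m/J)^m}{4m^2}\ge\frac{2^{m^2/J}}{4m^2}.$$
Combining the factors, and using $\frac1{100}\log(8800m^4)\le\frac12\log m$ for $m\ge2$, we get
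$$V(a)-V(a_0)\ge M\log m-b\log(8800m^4)+\frac{bm^2\log2}{J}\ge c\{M+w(a)\}. \tag{10}$$

**Step 3: circles.** For $|x-a|\le1/2$,
$$F(x)=(x-a)F'(a)\prod_{a'\ne a}\Big(1+\frac{x-a}{a-a'}\Big).$$
For $|z|\le1/2$ we have $|\log|1+z|-\operatorname{Re}z|\le|z|^2$. The logarithm of the modulus of the product is therefore bounded in absolute value by $|\sigma(a)|/2+1$, where $\sigma(a)=\sum_{a'\ne a}(a-a')^{-1}$.

If $M/4\le a\le3M/4$, then $|\sigma(a)|\le C$. This proves the upper bound and, with (9), the lower bound for these nodes. For the remaining nodes, $|\sigma(a)|\le C\log M$, because $\mathcal N$ consists of at most $M^2$ integers. For them, (9) and (10) give $V(a)-V(a_0)\ge c\{M+w(a)\}-1$, which absorbs the term $C\log M$. ∎

Let $\|P\|_*$ denote the supremum of $|P(v)|$ over complex $|v|\le2\bar u$. Put $\Omega(v)=\sum_{s\in\mathcal S\cup\{1\}}P_s(v)e^{sv}$.

**Lemma A.2 (Approximation).** *The constants $\Delta$, $\gamma$ and $T_0$ can be chosen so that, for $T\ge T_0$,*
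$$\|P_0+\exp\|_*+\sum_{s\in\mathcal S\setminus\{0\}}\kappa_s\|P_s\|_*\le Ce^{-q},\qquad\|\Omega\|_*\le e^{-cS\phi(T)}.$$

*Proof.* Let $s=\Delta(a-a_0)$ and $|z-s|=\Delta/2$. Then $|z|\ge\Delta(1+|a-a_0|)/4$ and $|z-1|\ge1$. Lemma A.1 gives $|H(1)|\le C|F'(a_0)|/\Delta$, and hence
$$\Big|\frac{H(1)}{H(z)}\Big|\le\frac{C_3\,e^{-c_3w(a)}}{\Delta^2(1+|a-a_0|)}$$
with absolute constants $c_3$ and $C_3$. Fix an integer $\Delta\ge4$ with $C_3/\Delta^2\le1/e$.

For $s\ne0$, this circle encloses only the pole $s$. For $s=0$, it encloses the poles $0$ and $1$. Integrating $e^{(z-s)v}R(z)$ over the circle gives $\|P_0+\exp\|_*\le Ce^{-q}$ and
$$\|P_s\|_*\le Ce^{-q}(1+|a-a_0|)^{-q}e^{-c_3qw(a)}\qquad(s\in\mathcal S\setminus\{0\}). \tag{11}$$

We next bound $\kappa_s$. For $s>0$,
$$\log\kappa_s=\sum_{r=0}^{s-1}\log(1+r/L)\le s\log(1+s/L)\le s^2/L.$$
For $-L<s<0$,
$$\log\kappa_s=-\sum_{r=1}^{|s|}\log(1-r/L)\le-\int_0^{|s|+1}\log(1-x/L)\,dx\le\frac{(|s|+1)^2}{L}\le\frac{4s^2}L.$$
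Since $L\ge\Delta M/2$, it follows that $\log\kappa_s\le8\Delta w(a)$ on $\mathcal N_1$. On $\mathcal N_2$,
$$\log\kappa_s\le\Delta a\log(a/a_0)\le\Delta J\log(4J^2)\,w(a).$$
Fix $\gamma=c_3/(6\Delta)$. For large $T_0$, we have $8\Delta\le c_3q$ and $\Delta J\log(4J^2)\le2\Delta\gamma T\le c_3q$. Thus $\kappa_s\le e^{c_3qw(a)}$ at every node. Summing (11) proves the first claim.

For the second claim, let $N=q(|\mathcal N|-1)$ and $\bar s=\max_{s\in\mathcal S}|s|$. Then $N\ge qMJ/200$ and $\bar s\le2\Delta MJ^2$, so
$$N\ge cST^2/\log T,\qquad\bar s/N\le C/\log T.$$
For large $T_0$ we have $N\ge2\bar s$, and the residue theorem gives
$$\Omega(v)=\frac1{2\pi\mathrm i}\oint_{|z|=N}e^{zv}R(z)\,dz.$$
Now $H(z)=\Delta^{-1}F'(a_0)z^2\prod_{s\in\mathcal S\setminus\{0\}}(1-z/s)$. On $|z|=N$, it follows that $|H(1)/H(z)|\le CN^{-2}(2\bar s/N)^{|\mathcal N|-1}$. Increasing $T_0$ again,
$$\|\Omega\|_*\le2\Big(\frac{2e^{2\bar u}\bar s}{N}\Big)^N\le2\Big(\frac C{\log T}\Big)^N\le e^{-\frac12N\log\log T}\le e^{-cS\phi(T)}.\qquad∎$$

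We now prove the proposition, omitting the cell index. Let $\eta=\theta_1+\theta_2p$ at the true values, so that $|\eta|\le\bar u-1$. The variable $e^\eta\tau_r$ has the Gamma$(r,1)$ law. The density of $u_{L+s}$ at $u$ is therefore
$$\kappa_s^{-1}K(\eta+u)\,e^{s(\eta+u)},\qquad K(v)=\frac{(Le^v)^Le^{-Le^v}}{\Gamma(L)},$$
and $K$ is itself a probability density. By independence of $D$ and $Y$ and the unbiasedness of $\mathcal U$,
$$\mathbb E\psi(\theta)=(1,p)'\int_{-\bar u}^{\bar u}e^{-u}K(\eta+u)\,\Omega(\eta+u)\,du.$$
Lemma A.2 gives the first bound.

For the second bound, define
$$X=\mathbb E\big[(L/\tau_{L+1})\mathbf 1\{|u_{L+1}|\le\bar u\}\mid Y\big],\qquad Z=\mathbb P(|u_L|\le\bar u\mid Y).$$
By (3) and Lemma A.2, for all $Y$, all $\vartheta\in\tilde\Theta$ and all complex $|z|\le2$,
$$|g(z,Y;\vartheta)-X+Z\lambda_\vartheta(z)|\le Ce^{-q}. \tag{12}$$
In particular, $g$ is bounded by a constant there. The coefficient of $z^r$ in $(1,z)'g(z,Y;\vartheta)$ is thus at most $C2^{-r}$ in norm. Comparing sampling with and without replacement gives $|\binom Dr/\binom Tr-\hat p^r|\le r^2/T$. Consequently,
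$$\|\psi(\vartheta)-(1,\hat p)'g(\hat p,Y;\vartheta)\|\le C/T. \tag{13}$$

For $r\in\{L,L+1\}$, the event $|u_r|>\bar u$ implies $|\log(e^\eta\tau_r/L)|>1$. By the Chernoff bound, it has probability at most $Ce^{-cS}$. Hence $\|Z-1\|_2\le Ce^{-cS}$. For $Y>L$, the reciprocal of a Beta$(L+1,Y-L)$ variable has mean $Y/L$, so
$$\frac YS-X=\frac YS\mathbf 1\{Y\le L\}+\mathbb E\Big[\frac L{\tau_{L+1}}\mathbf 1\{\tau_{L+1}\le S,\ |u_{L+1}|>\bar u\}\ \Big|\ Y\Big].$$
The event $Y\le L$ implies $u_{L+1}>\bar u$, and $\mathbb E(L/\tau_{L+1})^4\le C$. The Jensen and Cauchy–Schwarz inequalities give $\|X-Y/S\|_2\le Ce^{-cS}$. Combining these bounds with (12), (13) and $S\ge T$ completes the proof. ∎

### A.4 Proof of Theorem 4.2

Consider any sequence of true values. By passing to subsequences, we may treat $T\ge T_0$ and $T<T_0$ separately.

**Case $T\ge T_0$.** Let
$$\xi_j=x_j\{Y_j/S-\lambda_j-\theta_2\lambda_j(\hat p_j-p_j)\},\qquad r_j=\psi_j(\theta)-\xi_j.$$
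A Taylor expansion of (2) and Proposition 4.2 give $\|r_j\|_2\le C/T$ and $\|\mathbb Er_j\|\le Ce^{-cS\phi(T)}$. The $r_j$ are independent. For large $C_*$, we have $\sqrt{kT}e^{-cS\phi(T)}\to0$. Hence
$$\sqrt{n^*}\,\bar\psi(\theta)=\frac1{\sqrt k}\sum_j\sqrt T\xi_j+O_p(T^{-1/2})+o(1). \tag{14}$$
The vectors $\sqrt T\xi_j$ are independent and centered, with bounded fourth moments and average covariance $\Xi_n$. In particular, (14) is $O_p(1)$.

Let $\Psi(\vartheta)=k^{-1}\sum_jx_j\{\lambda_j-\lambda_\vartheta(p_j)\}$. The variables
$$\sup_{\vartheta\in\tilde\Theta}\big\|\psi_j(\vartheta)-x_j\{\lambda_j-\lambda_\vartheta(p_j)\}\big\|$$
are independent, and by Proposition 4.2 their root mean squares are at most $CT^{-1/2}$. By Chebyshev's inequality, $\sup_{\tilde\Theta}\|\bar\psi-\Psi\|\le2CT^{-1/2}$ with probability at least $1-1/k$. On this event, Cauchy's estimate bounds the difference between the two Jacobians on $\Theta^+$ by a constant times $T^{-1/2}$.

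By Assumption 2.2, the eigenvalues of $-\partial\Psi(\vartheta)=k^{-1}\sum_j\lambda_\vartheta(p_j)x_jx_j'$ are bounded away from zero on $\Theta^+$. After a final increase of $T_0$, the same holds for the symmetric part of $-\partial\bar\psi$ on the event above. Since $\Theta^+$ is convex,
$$c\|\theta^*-\theta\|\le\|\bar\psi(\theta^*)-\bar\psi(\theta)\|\le2\|\bar\psi(\theta)\|.$$
This proves (i).

With probability tending to one, $\theta^*$ is an interior minimizer with nonsingular Jacobian, so $\bar\psi(\theta^*)=0$. If $T\to\infty$, integrating the Jacobian along the segment from $\theta$ to $\theta^*$ gives
$$\theta^*-\theta=\{A_n+o_p(1)\}^{-1}\bar\psi(\theta).$$
The eigenvalues of $\Xi_n$ are bounded away from zero because $|\theta_2|\ge c$. Equation (14) and Lyapunov's theorem give the normal limit. The summands of $A_n$ and $\Xi_n$ are Lipschitz in $(\theta,p_j)$, and $k^{-1}\sum_j|\hat p_j-p_j|=O_p(T^{-1/2})$. The estimated covariance is therefore consistent, which proves (ii).

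**Case $T<T_0$.** Let $Y\sim\text{Poisson}(x)$ and $h_Y=\sum_{r=1}^Y1/r$. Then $\partial_x\mathbb Eh_Y=\mathbb E(Y+1)^{-1}=(1-e^{-x})/x$, so
$$\mathbb Eh_Y=\log x+\gamma_{\rm E}+\int_x^\infty\frac{e^{-y}}y\,dy.$$
The Poisson Poincaré inequality, $\operatorname{Var}f(Y)\le x\,\mathbb E\{f(Y+1)-f(Y)\}^2$, gives $\operatorname{Var}h_Y\le1$. Hence $\hat\eta_{jl}$ has mean $\log\lambda_j+O(e^{-cS})$ and bounded variance.

The variables $\hat\eta_{j1}$, $\hat\eta_{j2}$ and $\hat p_j$ are independent. At the true $\theta$, each summand of (4) therefore has bounded variance and mean $O(e^{-cS})$. This mean is $o(k^{-1/2})$ for large $C_*$, because $S\ge C_*\log k/\phi(T_0)$.

The averaged coefficient matrix in (4) equals $k^{-1}\sum_j(1,\log\lambda_j)'x_j'+o_p(1)$. Its leading term is bounded, and its determinant is $\theta_2$ times the empirical variance of $\mathbf p$, which is bounded away from zero in absolute value. Thus $\theta^*-\theta=O_p(k^{-1/2})$. Since $T<T_0$, this proves (i). ∎

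### A.5 Proof of Corollary 4.1

Let $\bar S=n/\bar k_n$. For fixed $x,y>0$, direct calculation gives $x\bar S\,\phi(y\bar S)\sim3xy^2\log n$. The function $\phi$ is increasing, and $\rho S\le T\le S=n/k$.

If $k\le c\bar k_n$, then $T\to\infty$ and $S\phi(T)\ge\{3\rho^2c^{-3}+o(1)\}\log n$. Since $k\le n$, Theorem 4.2 applies for small $c$. If $k\ge C\bar k_n$, then $\log k\sim\log n$ and $S\phi(T)\le\{3C^{-3}+o(1)\}\log k$. Theorem 4.1 applies for large $C$, with $\mathbf e$ equal to either coordinate vector. ∎
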